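# Solving Convex Min-Min Problems for Long Sums with Fewer Gradients: Cutting Planes Guided by Function Values

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study convex min-min problems whose objective is the mean of $m$ terms. One group of variables has low dimension $d$. In the other group the terms are smooth on the whole space and their mean is strongly convex, with condition number $\kappa$. Gladin, Alkousa, and Gasnikov solved such problems with $\widetilde{\mathcal O}(md)$ subgradients and $\widetilde{\mathcal O}(md+d\sqrt{m\kappa})$ gradients of the terms. We give a randomized method that needs, in expectation, only $\widetilde{\mathcal O}(m+d\kappa)$ of each, together with $\widetilde{\mathcal O}(md+d\kappa)$ function values. For $\kappa\leqslant m$ this divides both earlier estimates by $\min\{d,m/\kappa\}$, up to logarithms. The method converges linearly and always returns a certified solution. For $m\geqslant d\kappa$ it reads as many numbers from the oracle as a polylogarithmic number of full gradients contain, which is optimal up to logarithms at high accuracy.

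Keywords: convex optimization, min-min problem, cutting plane method, variance reduction, importance sampling, accuracy certificate

## 1. INTRODUCTION

Variance reduction allows a long, smooth, well-conditioned sum to be minimized to high accuracy with a logarithmic number of gradients per term. Cutting plane methods reach high accuracy without smoothness or strong convexity, but they differentiate every term at every step, and the number of steps grows with the dimension. Both situations occur in the min-min problem

$$\min_{x\in Q_x}\min_{y\in Q_y}\Big\{F(x,y):=\frac1m\sum_{i=1}^m F_i(x,y)\Big\}.\tag{1}$$

We write $Q=Q_x\times Q_y$, denote the optimal value by $F_*$, and use Euclidean norms. The following assumptions hold throughout.

- **(A1)** The set $Q_x\subset\mathbb R^d$ is compact and convex with nonempty interior. The set $Q_y\subset\mathbb R^n$ is nonempty, compact, and convex, with diameter at most $D$.
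- **(A2)** Each $F_i$ is continuous and jointly convex on $Q_x\times\mathbb R^n$, and $\nabla_yF_i(x,\cdot)$ is $L_i$-Lipschitz on $\mathbb R^n$, where $L_i>0$. We put $L=\frac1m\sum_iL_i$.
- **(A3)** For every $x\in Q_x$, the function $F(x,\cdot)$ is $\mu$-strongly convex on $Q_y$, where $0<\mu\leqslant L$. Any two values of $F$ on $Q$ differ by at most $B$.

The constants are known, and $\kappa=L/\mu$. No smoothness or strong convexity in $x$ is required, and the individual terms need not be strongly convex in $y$. Let $N_x$, $N_y$, and $N_0$ be the numbers of calculations of $\partial_xF_i$, $\nabla_yF_i$, and $F_i$, respectively. The notation $\widetilde{\mathcal O}$ hides powers of logarithms of the problem parameters and of the accuracy $\varepsilon$.

Gladin, Alkousa, and Gasnikov [1, Theorem 6] combined Vaidya's method [2] in $x$ with the Varag method [3] in $y$ and obtained

$$N_x=\widetilde{\mathcal O}(md),\qquad N_y=\widetilde{\mathcal O}\big(md+d\sqrt{m\kappa}\big).\tag{2}$$

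To our knowledge, (2) is still the best published estimate for this class with logarithmic dependence on the accuracy. The optimal min-min method in [4] needs smoothness and strong convexity in both groups of variables. The recent acceleration of nested schemes in [5] concerns saddle point problems and uses concavity in the small group. The method for decomposable sums in [6] has complexity nearly linear in the sum of the dimensions of the terms, which is $md$ even when $y$ is absent. The stochastic version of Vaidya's method [7] needs a number of samples polynomial in $1/\varepsilon$.

In this paper we replace (2) by the expected counts

$$N_x=\widetilde{\mathcal O}(m+d\kappa),\qquad N_y=\widetilde{\mathcal O}(m+d\kappa),\qquad N_0=\widetilde{\mathcal O}(md+d\kappa);\tag{3}$$

see Theorem 3. For long sums, $m\geqslant\kappa$, both terms in (2) improve: $md$ becomes $m$, and $d\sqrt{m\kappa}$ becomes $d\kappa$. We claim no improvement for $m<\kappa$.

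Function values are an essential part of (3). For $\kappa\leqslant m$ we use $\widetilde{\mathcal O}(md)$ of them. The approach in [1] needs the same number to select the best of Vaidya's iterates by comparing objective values, although there the comparison can be replaced by an accuracy certificate [8, 9]. If a value is charged as much as a gradient, then (3) does not reduce the total number of calls. What decreases is the number of gradients, which is the quantity estimated in [1], and the total amount of information received from the oracle. Values and subgradients are also counted separately in [10], for a maximum of functions.

Several ingredients of the method come from earlier work. Storing an affine minorant of each term is the basis of SDCA and MISO [11, 12]. Sampling in proportion to $L_i$ and bounding the variance by a function gap follow [13]. Sampling in proportion to individual gaps was used for block Frank–Wolfe methods [14] and is related to Clarkson's reweighting of violated constraints [15]. Our exterior method is a version of the center-of-gravity method [16] with exponential weights, as in [17], applied to truncated linear models, as in [18].

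Two difficulties have to be overcome in combining these ingredients. First, a cut in $x$ requires an almost exact solution of the interior problem in [1], which a short stochastic run cannot provide. We instead construct a weighted sum of sampled linearizations that gives a useful cut even though the iterates are inaccurate. Second, a sampled cut need not be a lower bound for $F$. We show that many cuts can be combined so that no term receives excessive weight, and the combination is then a true lower bound.

Section 2 describes the auxiliary methods. Section 3 presents the approach and the main theorem. Section 4 gives a lower bound, and Section 5 summarizes the results. The proofs of Assertion 1 and Theorems 1–4 are in the Appendix.

## 2. THE METHODS USED

Put

$$M=(d+2)B+\tfrac12LD^2$$

and fix an accuracy $0<\varepsilon\leqslant M$. Let $x^0$ be the center of gravity of $Q_x$, and let $y^0\in Q_y$ be arbitrary.

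Subgradients will be requested only for $x\in\operatorname{int}Q_x$. At such a point, any $\xi\in\partial_xF_i(x,y)$ extends to a subgradient in all variables, whose second component must be $\nabla_yF_i(x,y)$. The corresponding supporting affine function is called a *linearization* of $F_i$ at $(x,y)$. It costs one call of each of the three types.

### 2.1. Lower Models

**Definition 1.** A *lower model* is a collection of affine functions $\ell_1,\dots,\ell_m$ such that $\ell_i\leqslant F_i$ on $Q_x\times\mathbb R^n$ and the number

$$\beta=\min_Q\frac1m\sum_i\ell_i$$

satisfies $F-\beta\leqslant M$ on $Q$.

The number $\beta$ can be found without calling the oracle, and $\beta\leqslant F_*$.

**Assertion 1.** *The linearizations of $F_1,\dots,F_m$ at $(x^0,y^0)$ form a lower model.*

For a given lower model, define

$$r_i=F_i-\ell_i,\qquad r=\frac1m\sum_ir_i,\qquad \lambda=\frac1m\sum_i\ell_i-\beta .$$

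Then $F-\beta=\lambda+r$, and both summands are nonnegative on $Q$. Since $r_i(x,\cdot)$ is nonnegative and $L_i$-smooth on $\mathbb R^n$,

$$\|\nabla_yr_i(x,y)\|^2\leqslant2L_i\,r_i(x,y),\qquad r_i(x,y')\leqslant2r_i(x,y)+L_i\|y'-y\|^2.\tag{4}$$

The first inequality follows by taking a gradient step with step size $1/L_i$. The second follows from the first and the quadratic upper bound for a smooth function.

### 2.2. Stochastic Gradient Method with a Repulsive Term

Fix a lower model and a point $x\in\operatorname{int}Q_x$.

**Algorithm 1.** Stochastic gradient method with a repulsive term.

*Input:* $y_0\in Q_y$, probabilities $p_i\geqslant L_i/(3mL)$, a number $\gamma\in[0,1/2]$, and a number of steps $K$.

For $k=0,\dots,K-1$:

1. Draw $i_k$ independently according to $p$.
2. Let $a_k$ be a linearization of $r_{i_k}/(mp_{i_k})$ at $(x,y_k)$.
3. Set
$$y_{k+1}=\arg\min_{y\in Q_y}\big\{\lambda(x,y)+a_k(x,y)+3L\|y-y_k\|^2-3\gamma L\|y-y_0\|^2\big\}.$$

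Step 3 amounts to one projection onto $Q_y$. For $\gamma=0$ this is an ordinary method with variance reduction. For $\gamma>0$, the last term is chosen so that the usual squared distance to the comparison point drops out of the error estimate, up to an exponentially small remainder, when the steps are summed with the weights

$$\omega_k=\gamma(1-\gamma)^k.$$

The resulting estimate therefore holds uniformly over $Q_y$.

**Algorithm 2.** A trial at the point $x$.

*Input:* a lower model, $x\in\operatorname{int}Q_x$, and $\gamma\in(0,1/2]$.

1. Set $\tilde y=y^0$ and $K_0=\lceil24\kappa\rceil+1$. Repeat $J=\lceil\log_2(32M/\varepsilon)\rceil$ times: run $K_0$ steps of Algorithm 1 from $\tilde y$, with $p_i=L_i/(mL)$ and with $0$ in place of $\gamma$, and replace $\tilde y$ by the mean of $y_1,\dots,y_{K_0-1}$.
2. Calculate the $m$ values $F_i(x,\tilde y)$ and set
$$p_i=\frac1{3m}\Big(1+\frac{L_i}{L}+\frac{r_i(x,\tilde y)}{r(x,\tilde y)}\Big),\tag{5}$$
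where the last ratio is taken to be $1$ if $r(x,\tilde y)=0$.
3. Run $K=1+\lceil\gamma^{-1}\ln(16M/\varepsilon)\rceil$ steps of Algorithm 1 from $\tilde y$, with the probabilities (5) and the parameter $\gamma$.

*Output:* $\tilde y$, $F(x,\tilde y)$, and the following objects from the run in step 3:

$$e_i=m\!\!\sum_{k:\,i_k=i}\!\omega_ka_k,\qquad X_i=\!\!\sum_{k:\,i_k=i}\frac{\omega_k}{p_i},\qquad h(x')=\min_{y\in Q_y}\sum_{k=0}^{K-1}\omega_k\big(\lambda+a_k\big)(x',y).$$

The function $h$ is affine, and we call it the *cut*. The number $X_i$ is the weight with which the $i$th term enters it.

**Theorem 1.** *Let $0<\gamma\leqslant1/(20000\kappa)$ and $G\geqslant\varepsilon$. The output of Algorithm 2 has the following properties.*

*(a) For every outcome, $e_i\leqslant X_ir_i$ on $Q_x\times\mathbb R^n$, $\ \frac1m\sum_ie_i\geqslant h-\lambda$ on $Q$, and $h\leqslant3mM$ on $Q_x$.*

*(b) For $\sigma=1/(3m\gamma)$ and every $i$, one has $\mathbb E\exp(\sigma X_i)\leqslant\exp(2\sigma)$.*

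*(c) With probability at least $1/2$,*

$$F(x,\tilde y)\leqslant\beta+G/2\qquad\text{or}\qquad h(x)\geqslant G/256.\tag{6}$$

### 2.3. Center-of-Gravity Method with Soft Cuts

A conventional cutting plane method may end with a certificate that is concentrated on a few cuts. We need one that is spread over many cuts, so we penalize points instead of discarding them.

Write $u_+=\max\{u,0\}$ and fix $\Delta>0$. Given affine functions $h_1,\dots,h_{t-1}$, let $x_t$ be the mean of the probability density on $Q_x$ proportional to

$$\exp\Big(-\frac1\Delta\sum_{j<t}h_j(x)_+\Big).\tag{7}$$

This point lies in the interior of $Q_x$.

**Theorem 2.** *Let $0<\Delta\leqslant C$ and $T\geqslant20d\ln(20C/\Delta)$. Suppose that $h_t(x_t)\geqslant\Delta$ and $h_t\leqslant C$ on $Q_x$ for $t=1,\dots,T$. Then there is a vector $\theta\in[0,1]^T$ such that*

$$\sum_{t=1}^T\theta_th_t(x)\geqslant\frac{T\Delta}{10}\qquad\forall x\in Q_x.\tag{8}$$

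## 3. STATEMENT OF THE PROBLEM AND THE RESULTS OBTAINED

We seek an $\varepsilon$-solution of problem (1), that is, a point $\hat w\in Q$ with $F(\hat w)-F_*\leqslant\varepsilon$. As in (2), complexity is measured by oracle calls.

**Approach.** Keep a lower model and a record point $\hat w$, and reduce the gap $F(\hat w)-\beta$ in stages. Within a stage, the method of Section 2.3 chooses the points $x_t$, and Algorithm 2 supplies the cuts. The stage ends with a better record point or with an attempt to raise the lower model.

The parameters are

$$T=\Big\lceil20d\ln\frac{15360\,mM}{\varepsilon}\Big\rceil,\qquad\gamma=\min\Big\{\frac1{20000\kappa},\ \frac{T}{3m\ln(2m)}\Big\}.\tag{9}$$

**Algorithm 3.** The proposed method.

Start with the model from Assertion 1 and $\hat w=(x^0,y^0)$. While $G:=F(\hat w)-\beta>\varepsilon$, perform the following stage with $\Delta=G/256$.

1. For $t=1,\dots,T$:
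   - Find $x_t$ from (7), using only the cuts of the current stage.
   - Repeat independent trials at $x_t$ until (6) holds.
   - If the last trial has $F(x_t,\tilde y)\leqslant\beta+G/2$, set $\hat w=(x_t,\tilde y)$ and end the stage. Otherwise store its output as $h_t$, $e_{t,i}$, $X_{t,i}$.
2. If $\sum_tX_{t,i}\leqslant5T$ for all $i$, find $\theta\in[0,1]^T$ satisfying (8), replace each $\ell_i$ by
$$\ell_i^+=\ell_i+\frac1{5T}\sum_{t=1}^T\theta_te_{t,i},\tag{10}$$
and recompute $\beta$. Otherwise keep the old model.

*Output:* $\hat w$ and $\beta$.

**Theorem 3.** *Let (A1)–(A3) hold, let $0<\varepsilon\leqslant M$, and put $\Lambda=\ln(3mM/\varepsilon)$. Algorithm 3 terminates almost surely, and its output always satisfies*

$$\beta\leqslant F_*\leqslant F(\hat w)\leqslant\beta+\varepsilon.$$

*The expected numbers of oracle calls obey*

$$\mathbb EN_x+\mathbb EN_y=\mathcal O\Big(\Big(m+d\,\frac L\mu\Big)\Lambda^3\Big),\qquad\mathbb EN_0=\mathcal O\Big(md\,\Lambda^2+\Big(m+d\,\frac L\mu\Big)\Lambda^3\Big),$$

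*with absolute constants.*

In particular, for $m\geqslant d\kappa$ an average term is differentiated only $\mathcal O(\Lambda^3)$ times. Taking $Q_y=\{0\}\subset\mathbb R$ and $F_i(x,y)=f_i(x)+y^2/2$ gives the following special case.

**Corollary 1.** *The mean of $m$ continuous convex functions on a convex body in $\mathbb R^d$, with a known bound on the variation of the mean, can be minimized to accuracy $\varepsilon$ using $\widetilde{\mathcal O}(m+d)$ subgradients and $\widetilde{\mathcal O}(md)$ values of the terms in expectation.*

**Remark 1.** Theorem 3 does not count arithmetic operations. The method stores $m$ affine functions. It also computes projections onto $Q_y$, minima of linear functions on $Q$, the weights $\theta$ from a bilinear saddle point problem, and the means of the densities (7). Exact means are unnecessary: the proof only uses that every closed half-space containing $x_t$ has probability at least $1/3$. Such points can be found with high probability by sampling from log-concave densities [19]. This is more expensive than a step of Vaidya's method.

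## 4. A LOWER BOUND AND COMPARISON OF THE ESTIMATES

A value is one number, a subgradient in $x$ consists of $d$ numbers, and a gradient in $y$ consists of $n$ numbers. The oracle therefore returns

$$\mathcal I=N_0+dN_x+nN_y$$

numbers in total. This is the complexity when values and partial derivatives are requested one at a time. It is also the volume of data sent to a server when the terms are held by different machines.

For $\kappa\leqslant m$, the estimates compare as follows, with logarithmic factors omitted.

| | $N_x$ | $N_y$ | $\mathcal I$ |
|---|---|---|---|
| [1, Theorem 6] | $md$ | $md+d\sqrt{m\kappa}$ | $md\,(d+n)$ |
| Theorem 3 | $m+d\kappa$ | $m+d\kappa$ | $(m+d\kappa)(d+n)$ |

The last column includes all the function values used by Algorithm 3. The next theorem rests on the standard fact that a mean cannot be found accurately without reading a constant fraction of its terms.

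**Theorem 4.** *Let $Q_x$ and $Q_y$ be the balls of radius $3$ centered at zero, and let $\varepsilon\leqslant1/(2000m)$. Consider the problems with*

$$F_i(x,y)=\tfrac12\|x\|^2+\tfrac12\|y\|^2-\langle b_i,x\rangle-\langle c_i,y\rangle,$$

*where the mean of the $b_i$ and the mean of the $c_i$ have norm at most $3$. Suppose that a randomized method makes at most $N_0$, $N_x$, $N_y$ calls and finds an $\varepsilon$-solution of every such problem with probability at least $1/2$. Then*

$$N_0+dN_x>\frac{md}2,\qquad N_0+nN_y>\frac{mn}2.$$

These problems have $L=\mu=1$ and $B,D=\mathcal O(1)$. By Markov's inequality, the same bounds hold up to a constant factor for the expected counts of a method that always succeeds.

**Corollary 2.** *For $m\geqslant d\kappa$ and accuracies as in Theorem 4, the estimate $\mathbb E\,\mathcal I=\widetilde{\mathcal O}(m(d+n))$ of Algorithm 3 is optimal in the worst case up to logarithmic factors.*

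## 5. CONCLUSIONS

For problem (1) under (A1)–(A3), we have constructed a linearly convergent method that uses $\widetilde{\mathcal O}(m+d\kappa)$ subgradients and gradients of the terms and $\widetilde{\mathcal O}(md+d\kappa)$ of their values in expectation. For $\kappa\leqslant m$, both estimates in [1, Theorem 6] decrease by the factor $\min\{d,m/\kappa\}$, up to logarithms. For $m\geqslant d\kappa$, the dimension $d$ enters the gradient counts only through logarithms, and the amount of information read from the oracle is optimal up to logarithms at high accuracy.

We have not shown that the term $d\kappa$ is necessary, and we have not improved (2) for $\kappa>m$. The absolute constants have not been optimized, and no numerical experiments have been carried out.

## APPENDIX

**Proof of Assertion 1.** The mean of the linearizations is

$$F(x^0,y^0)+\langle\xi,x-x^0\rangle+\langle\eta,y-y^0\rangle,$$

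where $\xi\in\partial_xF(x^0,y^0)$ and $\eta=\nabla_yF(x^0,y^0)$. By the classical property of the center of gravity, $x^0-(x-x^0)/d\in Q_x$ for all $x\in Q_x$. The subgradient inequality at this point gives $\langle\xi,x-x^0\rangle\geqslant-dB$. Smoothness gives $\langle\eta,y-y^0\rangle\geqslant-B-LD^2/2$ for $y\in Q_y$. Since $F\leqslant F(x^0,y^0)+B$ on $Q$, we obtain $F-\beta\leqslant M$. ■

**Proof of Theorem 1.** Note that $\sum_k\omega_k\leqslant1$ and $\omega_k\leqslant\gamma$, and that the probabilities (5) satisfy $p_i\geqslant1/(3m)$. For the run in step 3, put

$$H=\sum_{k=0}^{K-1}\omega_k(\lambda+a_k).$$

*Part (a).* By convexity, $a_k\leqslant r_{i_k}/(mp_{i_k})$ on $Q_x\times\mathbb R^n$, so $e_i\leqslant X_ir_i$. On $Q$ we have $\lambda\geqslant0$, and hence

$$\frac1m\sum_ie_i=H-\lambda\sum_k\omega_k\geqslant h-\lambda.$$

Also $r_i/(mp_i)\leqslant3r_i\leqslant3mr$, which gives $h\leqslant H\leqslant\lambda+3mr\leqslant3mM$ on $Q$.

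*Part (b).* Condition on $\tilde y$. The indices $i_k$ are then independent, and $\sigma\omega_k/p_i\leqslant1$. Since $\exp(u)\leqslant1+2u$ on $[0,1]$,

$$\mathbb E\exp(\sigma X_i)\leqslant\prod_k(1+2\sigma\omega_k)\leqslant\exp(2\sigma).$$

*Part (c).* The point $x$ is fixed, and we omit it from the arguments of $\lambda$, $r_i$, $r$, $a_k$, and $H$. Put

$$\varphi(y)=F(x,y)-\beta=\lambda(y)+r(y),\qquad y_*=\arg\min_{Q_y}\varphi,\qquad s=\varphi(y_*)\geqslant0.$$

Strong convexity gives

$$\|y-y_*\|^2\leqslant\frac2\mu\big(\varphi(y)-s\big)\qquad\forall y\in Q_y.\tag{A.1}$$

For a run of Algorithm 1, let $z_k=\lambda(y_k)+a_k(y_k)\geqslant0$, and let $\mathbb E_k$ denote expectation conditional on everything that precedes the choice of $i_k$. Then

$$\mathbb E_kz_k=\varphi(y_k),\qquad\mathbb E_k\big[\lambda(y_*)+a_k(y_*)\big]\leqslant s.\tag{A.2}$$

*Step 1. One iteration of Algorithm 1.* By (4) and $p_i\geqslant L_i/(3mL)$, we have $\|\nabla_ya_k\|^2\leqslant6L\,a_k(y_k)$. Consequently,

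$$a_k(y_{k+1})+3L\|y_{k+1}-y_k\|^2\geqslant a_k(y_k)-\frac{\|\nabla_ya_k\|^2}{12L}\geqslant\frac12a_k(y_k).$$

The function minimized by $y_{k+1}$ is $6L(1-\gamma)$-strongly convex. Its value at any $y\in Q_y$ therefore exceeds its minimum by at least $3L(1-\gamma)\|y-y_{k+1}\|^2$. With

$$P_k(y)=3L\big(\|y-y_k\|^2-\|y-y_0\|^2\big),$$

these two facts give, for all $y\in Q_y$,

$$\lambda(y)+a_k(y)\geqslant\lambda(y_{k+1})+\tfrac12a_k(y_k)-3\gamma L\|y_{k+1}-y_0\|^2-P_k(y)+(1-\gamma)P_{k+1}(y).\tag{A.3}$$

Note that $P_0=0$ and $P_k(y)\geqslant-3L\|y-y_0\|^2$.

*Step 2. The point $\tilde y$.* Consider one of the $J$ runs with $\gamma=0$. Sum (A.3) at $y=y_*$ over $k<K_0$. Since $\lambda(y_k)$ and $a_k(y_k)$ are nonnegative,

$$\frac12\sum_{k=1}^{K_0-1}z_k\leqslant\sum_{k=0}^{K_0-1}\big(\lambda(y_*)+a_k(y_*)\big)+3L\|y_*-y_0\|^2.$$

Let $\bar y$ be the mean of $y_1,\dots,y_{K_0-1}$. By (A.1), (A.2), convexity, and $K_0-1\geqslant24\kappa$,

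$$\mathbb E[\varphi(\bar y)\mid y_0]\leqslant\frac{2K_0}{K_0-1}s+\frac{12\kappa}{K_0-1}\big(\varphi(y_0)-s\big)\leqslant2s+\frac12\varphi(y_0).$$

Since $\varphi(y^0)\leqslant M$, after $J$ runs we have

$$\mathbb E\varphi(\tilde y)\leqslant4s+2^{-J}M\leqslant4s+G/32.$$

If $s\leqslant G/32$, Markov's inequality shows that $\varphi(\tilde y)>G/2$ has probability at most $5/16$, and (c) follows. From now on let $s>G/32$. Then

$$\mathbb E\varphi(\tilde y)\leqslant5s.\tag{A.4}$$

*Step 3. A lower bound for the cut.* Consider the last run, in which $y_0=\tilde y$. Define

$$Z=\sum_{k=1}^{K-1}\omega_kz_k,\qquad R=\sum_{k=1}^{K-1}\omega_k\|y_k-y_0\|^2,\qquad\delta=3LD^2\omega_{K-1}.$$

The choice of $K$ gives $(1-\gamma)^{K-1}\leqslant\varepsilon/(16M)\leqslant1/16$. Since $LD^2\leqslant2M$,

$$\delta\leqslant\frac{\varepsilon}{256}\leqslant\frac s8,\qquad\sum_{k=1}^{K-1}\omega_k=1-\gamma-(1-\gamma)^K\geqslant\frac78.\tag{A.5}$$

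Multiply (A.3) by $\omega_k$ and sum over $k<K$. The terms on the right-hand side are estimated as follows.

- The first two terms contribute at least $Z/2$, because $\omega_{k-1}\geqslant\omega_k$.
- The third contributes at least $-6\gamma LR-3\gamma LD^2\omega_{K-1}$, because $\omega_{k-1}\leqslant2\omega_k$.
- The last two telescope to $\omega_KP_K(y)\geqslant-3LD^2\omega_K$.

Since $\omega_K+\gamma\omega_{K-1}=\omega_{K-1}$ and $y\in Q_y$ is arbitrary,

$$h(x)=\min_{y\in Q_y}H(y)\geqslant\tfrac12Z-6\gamma LR-\delta.\tag{A.6}$$

*Step 4. The size of $R$.* Put $\alpha=\gamma\kappa\leqslant1/20000$. By (A.1), $\|y_k-y_0\|^2\leqslant\frac4\mu(\varphi(y_k)+\varphi(y_0))$. Together with (A.2) and (A.4), this gives

$$\gamma L\,\mathbb ER\leqslant4\alpha(\mathbb EZ+5s).$$

On the other hand, $\mathbb Eh(x)\leqslant\mathbb EH(y_*)\leqslant s$ by (A.2). Taking expectations in (A.6), we obtain

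$$\mathbb EZ\leqslant2s+2\delta+48\alpha(\mathbb EZ+5s).$$

The expectation $\mathbb EZ\leqslant M$ is finite, so this inequality implies $\mathbb EZ\leqslant3s$. Hence

$$\gamma L\,\mathbb ER\leqslant32\alpha s.\tag{A.7}$$

*Step 5. The size of $Z$.* Here we use the function values in (5). By (4) and (5), for every $i$,

$$\frac{r_i(y_k)}{mp_i}\leqslant\frac{2r_i(y_0)+L_i\|y_k-y_0\|^2}{mp_i}\leqslant6\varphi(y_0)+3L\|y_k-y_0\|^2=:V_k.$$

The conditional variance of $z_k$ is thus at most

$$\mathbb E_k\,a_k(y_k)^2\leqslant V_k\,r(y_k)\leqslant V_k\,\varphi(y_k).$$

Let $u_k=z_k/\varphi(y_k)$, which is well defined because $\varphi(y_k)\geqslant s>0$. Then

$$z_k\geqslant su_k,\qquad\mathbb E_ku_k=1,\qquad\mathbb E_k(u_k-1)^2\leqslant V_k/s.$$

Martingale differences are orthogonal. Using $\omega_k\leqslant\gamma\leqslant\alpha$, (A.4), and (A.7), we get

$$\mathbb E\Big(\sum_{k=1}^{K-1}\omega_k(u_k-1)\Big)^2\leqslant\frac\gamma s\big(6\,\mathbb E\varphi(y_0)+3L\,\mathbb ER\big)\leqslant126\alpha.$$

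By (A.5) and Chebyshev's inequality, $\mathbb P(Z<3s/4)\leqslant64\cdot126\alpha=8064\alpha$. By (A.7) and Markov's inequality, $\mathbb P(6\gamma LR>s/8)\leqslant1536\alpha$. The sum of these probabilities is at most $9600\alpha<1/2$. Outside the two events, (A.6) yields

$$h(x)\geqslant\frac{3s}8-\frac s8-\frac s8=\frac s8\geqslant\frac G{256}.$$

This proves (c). ■

**Proof of Theorem 2.** We use Grünbaum's inequality for log-concave densities [19]: every closed half-space containing the mean has probability at least $\exp(-1)>1/3$.

The density (7) is log-concave. Hence the set $\{h_t\geqslant h_t(x_t)\}$, on which $h_t\geqslant\Delta$, has probability at least $1/3$. Adding the $t$th cut therefore multiplies the integral of (7) over $Q_x$ by at most

$$1-\tfrac13\big(1-\exp(-1)\big)\leqslant\exp(-1/5).$$

For the convex function $\Psi=\Delta^{-1}\sum_{t\leqslant T}(h_t)_+$, it follows that

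$$\int_{Q_x}\exp(-\Psi)\leqslant\exp(-T/5)\operatorname{vol}Q_x.$$

Let $\bar x$ minimize $\Psi$ on $Q_x$, and put $\nu=\Delta/(20C)$. Since $0\leqslant\Psi\leqslant TC/\Delta$, convexity gives $\Psi\leqslant\Psi(\bar x)+T/20$ on the set $\bar x+\nu(Q_x-\bar x)$. This set has volume $\nu^d\operatorname{vol}Q_x$, so

$$\Psi(\bar x)\geqslant\frac T5-\frac T{20}-d\ln\frac1\nu\geqslant\frac T{10}.$$

Finally, the minimax theorem gives

$$\max_{\theta\in[0,1]^T}\min_{x\in Q_x}\sum_t\theta_th_t(x)=\min_{x\in Q_x}\sum_th_t(x)_+\geqslant\frac{T\Delta}{10}.\qquad■$$

**Proof of Theorem 3.**

*Step 1. The update of the model.* Suppose that a stage reaches step 2 of Algorithm 3. Then $h_t(x_t)\geqslant\Delta$ for all $t$. By Theorem 1(a), (9), and $\Delta\geqslant\varepsilon/256$, Theorem 2 applies with $C=3mM$. Hence the required vector $\theta$ exists.

Suppose also that $\sum_tX_{t,i}\leqslant5T$ for all $i$. Since $r_i\geqslant0$ and $\theta_t\in[0,1]$, Theorem 1(a) gives

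$$\ell_i^+\leqslant\ell_i+\frac1{5T}\sum_t\theta_tX_{t,i}\,r_i\leqslant\ell_i+r_i=F_i\qquad\text{on }Q_x\times\mathbb R^n.$$

On $Q$, Theorem 1(a), the inequality $\lambda\geqslant0$, and (8) give

$$\frac1m\sum_i\ell_i^+-\beta\geqslant\lambda+\frac1{5T}\sum_t\theta_t(h_t-\lambda)\geqslant\frac1{5T}\sum_t\theta_th_t\geqslant\frac\Delta{50}=\frac G{12800}.$$

Thus (10) is again a lower model, and $\beta$ increases by at least $G/12800$. By induction, $\beta\leqslant F_*$ throughout. The stopping rule now gives the asserted inequalities for the output.

*Step 2. The probability of progress.* Condition on the history before the $t$th point of a stage. The trials at $x_t$ are independent and identically distributed, and each satisfies (6) with probability at least $1/2$. Their expected number is therefore at most two, and the last one is distributed as a single trial conditioned on (6).

Set $X_{t,i}=0$ if the stage ends at or before this point with a new record. Since $\exp(\sigma X_i)-1\geqslant0$, Theorem 1(b) gives

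$$\mathbb E\big[\exp(\sigma X_{t,i})\mid\text{history}\big]\leqslant1+2\big(\exp(2\sigma)-1\big)\leqslant\exp(4\sigma).$$

Iterating over $t$ and applying Markov's inequality, we obtain

$$\mathbb P\Big(\sum_tX_{t,i}>5T\Big)\leqslant\exp(-\sigma T)=\exp\Big(-\frac T{3m\gamma}\Big)\leqslant\frac1{2m},$$

where the last inequality follows from (9). By the union bound, a stage reaches step 2 and fails its test with probability at most $1/2$.

In every other case the gap $G$ is either at least halved by a new record or multiplied by at most $1-1/12800$. The gap never increases and is initially at most $M$. Hence $\mathcal O(\Lambda)$ successful stages suffice. Each stage succeeds with conditional probability at least $1/2$, so the expected number of stages is $\mathcal O(\Lambda)$ and the expected number of trials is $\mathcal O(T\Lambda)$. In particular, the method terminates almost surely.

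*Step 3. The number of calls.* The initialization needs $m$ linearizations. One trial needs $m$ values in its step 2 and

$$JK_0+K=\mathcal O\Big(\Lambda\Big(\kappa+\frac{m\ln(2m)}T\Big)\Big)$$

linearizations in its other steps. Since $T=\mathcal O(d\Lambda)$, the expected total number of linearizations is

$$\mathcal O\big(\Lambda^2(T\kappa+m\ln(2m))\big)=\mathcal O\big((m+d\kappa)\Lambda^3\big).$$

The expected number of additional values is $\mathcal O(mT\Lambda)=\mathcal O(md\Lambda^2)$. ■

**Proof of Theorem 4.** We prove the second inequality. The first follows by exchanging the two groups of variables.

Suppose that $N_0+nN_y\leqslant mn/2$. Take $b_i=0$ and independent $c_i\sim\mathcal N(0,I_n/n)$, and let $\bar c$ be their mean. On inputs outside the stated class, stop the method if it is about to exceed its budgets. Since $\mathbb E\|\bar c\|^2=1/m$, we have $\|\bar c\|\leqslant3$ with probability at least $8/9$. On this event, an $\varepsilon$-solution $(\hat x,\hat y)$ satisfies

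$$\|\hat y-\bar c\|^2\leqslant\frac1{1000m}.\tag{A.8}$$

Thus (A.8) holds with probability at least $4/9$.

A value of $F_i$ reveals one linear functional of $c_i$, a gradient in $y$ reveals $n$ of them, and a subgradient in $x$ reveals none. Condition on the random seed of the method and on all answers. The $c_i$ remain independent and Gaussian, with covariances $(I_n-\Pi_i)/n$, where the $\Pi_i$ are orthogonal projectors whose ranks sum to at most $mn/2$.

The conditional covariance of $\bar c$ is therefore $S/(mn)$, where $0\preceq S\preceq I_n$ and $\operatorname{tr}S\geqslant n/2$. At least $n/3$ eigenvalues of $S$ are not smaller than $1/4$. Denote their number by $j$, and project onto the corresponding eigenspace. Among balls of a given radius, the one centered at the mean has the largest Gaussian measure. Hence the conditional probability of (A.8) is at most

$$\mathbb P\big(\chi_j^2\leqslant0.004\,n\big)\leqslant\mathbb P\big(\chi^2_j\leqslant0.012\,j\big)\leqslant\big(0.012\exp(1)\big)^{j/2}<0.19,$$

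by the Chernoff bound. This contradicts the lower bound $4/9$. ■
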